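# How One Union Bound Explains Guess and Check: A Short Proof of the Narrow-Teacher Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background.** Buzaglo et al. (2024) showed that a wide quantized neural network, drawn uniformly among those that fit the training set, generalizes when a narrow teacher produces the labels. Their proof truncates a rejection sampler and estimates the cost of the truncation. A later proof by Dziugaite and Roy (2025) uses PAC-Bayes theory. **Contributions.** We prove the full theorem in two short arguments that invoke no outside result. The first is a union bound over the guesses that precede the first copy of the teacher. Their number is independent of the data, and only its mean matters. The second checks the original embedding of the teacher for both architectures at once. The proof removes two side conditions and lowers the confidence term from $3\log(2/\delta)$ to $\log(1/\delta)$.

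## 1. Introduction

How much of a neural network's ability to generalize is due to its optimizer? Chiang et al. (2023) tested this by replacing training with Guess and Check (G&C), which draws random weights until they fit the data. On small problems the resulting networks generalized well.

Buzaglo et al. (2024, Theorem 4.3) proved that this happens for quantized networks with a narrow teacher. Let $\tilde p$ be the probability that one guess is equivalent to the teacher. Their theorem bounds $-\log\tilde p$ by a parameter count, and shows that $(-\log\tilde p+3\log(2/\delta))/\varepsilon$ samples give error at most $\varepsilon$ with confidence $1-\delta$. Their intuition is that G&C chooses among about $1/\tilde p$ hypotheses. Most of their probabilistic proof goes into replacing this random number by a deterministic one.

**Contributions.** We show that the replacement is unnecessary. The union bound is linear in the number of hypotheses, so it can simply be averaged.

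- In Section 3 we obtain in this way
$$\mathbb P(\text{G\&C has error at least }\varepsilon)\le \left(1/\tilde p-1\right)(1-\varepsilon)^N \tag{1}$$
for $N$ samples.
- In Section 4 we bound $\tilde p$ for both architectures by one observation: no signal passes from a spare neuron to a neuron that copies the teacher. The embeddings are those of Buzaglo et al.
- In Section 5 we apply the same argument to noisy labels and margin conditions.

**Implications.** The complete proof of the theorem consists of Appendices A.1 and B.1. It uses no truncation, exponential moment or change of measure. The volume bound, the two-confidence bound and the non-interpolating bound of the original paper each follow in a few more lines.

## 2. Preliminaries

**Notation.** Logarithms are natural, and $\odot$ is the entrywise product. We fix a value $\operatorname{sign}(0)\in\{\pm1\}$. All sets and maps are assumed measurable.

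**Data.** The training set is $\mathcal S=(\mathbf x_1,\dots,\mathbf x_N)\sim\mathcal D^N$, for an arbitrary distribution $\mathcal D$ on $\mathbb R^{d_0}$. Its labels come from a teacher $h^\star:\mathbb R^{d_0}\to\{\pm1\}$.

**Evaluation metrics.** The risk of $h$ is $\mathcal L_{\mathcal D}(h)=\mathbb P_{\mathbf x\sim\mathcal D}(h(\mathbf x)\ne h^\star(\mathbf x))$. Its training error $\mathcal L_{\mathcal S}(h)$ is the fraction of $\mathcal S$ that it mislabels. We say that $h$ *fits* $\mathcal S$ if $\mathcal L_{\mathcal S}(h)=0$.

**Prior and posterior.** Random parameters $\boldsymbol\theta$ define a prior $\mathcal P$ on predictors $h_{\boldsymbol\theta}$. The posterior $\mathcal P_{\mathcal S}$ is $\mathcal P$ conditioned on fitting $\mathcal S$.

## 3. A Generalization Bound from the Waiting Time for the Teacher

> **Algorithm 1 (Guess and Check).** Take guesses $h_1,h_2,\dots$ with law $\mathcal P$, independent of each other and of $\mathcal S$. Output $h_T$, the earliest guess that fits $\mathcal S$.

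This is rejection sampling from $\mathcal P_{\mathcal S}$. Indeed, let $V$ be the set of predictors that fit a given $\mathcal S$. If $\mathcal P(V)>0$, the output lies in a set $A$ with probability $\sum_{t\ge1}(1-\mathcal P(V))^{t-1}\mathcal P(A\cap V)=\mathcal P(A\mid V)$.

**Definition 3.1.** A predictor is *teacher-equivalent* (TE) if its risk is zero. Let $\tilde p$ be the prior probability of being TE, and let $\tilde C=-\log\tilde p$. Let $K$ be the number of guesses before the first TE guess.

The stopping time $T$ depends on the training set, but $K$ does not.

**Lemma 3.2 (G&C generalization).** *Let $\tilde p>0$ and $\varepsilon\in(0,1)$. Then G&C halts almost surely, and for almost every sequence of guesses,*
$$\mathbb P_{\mathcal S}\big(\mathcal L_{\mathcal D}(h_T)\ge\varepsilon\big)\le K(1-\varepsilon)^N. \tag{2}$$
*Consequently,*
$$\mathbb P_{\mathcal S,\;h\sim\mathcal P_{\mathcal S}}\big(\mathcal L_{\mathcal D}(h)\ge\varepsilon\big)\le(1/\tilde p-1)(1-\varepsilon)^N\le e^{\tilde C-\varepsilon N}. \tag{3}$$

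**Corollary 3.3 (Separating the two sources of randomness).** *In the same setting, let $\delta,\eta\in(0,1)$.*

1. *Suppose $\varepsilon N\ge\tilde C+2\log(1/\delta)$. With probability at least $1-\delta$ over $\mathcal S$, the predictors of risk at least $\varepsilon$ have posterior mass below $\delta$.*
2. *Suppose $\varepsilon N\ge\tilde C+\log(1/\delta)+\log\log(1/\eta)$. With probability at least $1-\eta$ over the guesses, $\mathbb P_{\mathcal S}(\mathcal L_{\mathcal D}(h_T)\ge\varepsilon)\le\delta$.*

These statements sharpen Corollary 3.3 and the theorem in Appendix B.6 of Buzaglo et al., respectively.

**Proof idea.** G&C never gets past a TE guess. It can therefore fail only if one of the $K$ earlier guesses has large risk and still fits the data. A union bound gives (2), and $\mathbb EK=1/\tilde p-1$ gives (3). The proofs are in Appendices A.1 and A.2.

**Remark 3.4 (Tightness).** Let $b$ be the right side of (1). For any $\tilde p,\varepsilon\in(0,1)$ and any $N$, there are priors and data distributions whose failure probability is at least $b/(1+b)$ in the limit (Appendix A.3). So for general priors, (1) is tight up to a factor $1+b$.

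## 4. Sample Complexity of Quantized Nets

**Definition 4.1 (Vanilla and scaled-neuron networks).** Fix widths $D=(d_1,\dots,d_L)$ with $d_L=1$, and an activation $\sigma:\mathbb R\to\mathbb R$. A scaled-neuron fully connected (SFC) network has weights $\mathbf W^{(l)}\in\mathbb R^{d_l\times d_{l-1}}$, biases $\mathbf b^{(l)}\in\mathbb R^{d_l}$ and scales $\boldsymbol\gamma^{(l)}\in\mathbb R^{d_l}$, for $1\le l\le L$. From $f^{(0)}=\mathbf x$ it computes
$$f^{(l)}=\sigma\big(\boldsymbol\gamma^{(l)}\odot(\mathbf W^{(l)}f^{(l-1)})+\mathbf b^{(l)}\big)\quad(1\le l<L),$$
$$h_{\boldsymbol\theta}(\mathbf x)=\operatorname{sign}\big(\mathbf W^{(L)}f^{(L-1)}+\mathbf b^{(L)}\big).$$
A vanilla fully connected (FC) network has no scale parameters, and follows the same recursion with every scale replaced by $1$.

Fix $\mathcal Q\subset\mathbb R$ with $0\in\mathcal Q$ and $|\mathcal Q|\le Q$. A network is *$Q$-quantized* if all its parameters lie in $\mathcal Q$. The *uniform prior* draws them independently and uniformly from $\mathcal Q$.

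### 4.1 Main Result

**Theorem 4.2 (Buzaglo et al., Theorem 4.3, with a smaller confidence term).** *Suppose $\sigma(0)=0$. Let the teacher be a $Q$-quantized network of depth $L$ and widths $D^\star$, and put $d_0^\star=d_0$. Let the student have the same type, depth and activation, widths $d_l\ge d_l^\star$, and the uniform prior.*

1. *For FC networks,*
$$\tilde C\le\sum_{l=1}^L\big(d_l^\star d_{l-1}+d_l^\star\big)\log Q.$$
2. *For SFC networks,*
$$\tilde C\le\sum_{l=1}^L\big(d_l^\star d_{l-1}^\star+2d_l\big)\log Q.$$

*In both cases, for all $\varepsilon,\delta\in(0,1)$ and*
$$N\ge\frac{\tilde C+\log(1/\delta)}{\varepsilon},$$
*a posterior sample has risk below $\varepsilon$ with probability at least $1-\delta$ over $\mathcal S$ and the sampling.*

**Proof idea.** Place the teacher on the first $d_l^\star$ neurons of each layer. Any other neuron can affect them only through a product of a weight and an activation. In an FC network we set the weight to zero, and in an SFC network we set the activation to zero. The two sums count the parameters that this fixes. The proof is in Appendix B.1.

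### 4.2 Discussion: Comparing Proofs

**Truncation.** The original proof cuts the guesses off at $\lceil\log\delta_h/\log(1-\tilde p)\rceil$. It shows that a TE guess probably occurs by then, and applies the finite-class PAC theorem. It then estimates the logarithm of the cutoff by Taylor expansion, combines two failure probabilities, and absorbs the remainders using $\tilde p<1/2$ and $\delta<1/5$. Of these steps we keep only the union bound inside the finite-class theorem. We also replace two block-matrix inductions by the single identity (4) below.

**PAC-Bayes.** A single-sample PAC-Bayes proof is short once the general inequality is granted. Proving that inequality takes an exponential-moment estimate, a change of measure and Markov's inequality (see Alquier, 2021, Theorem 2.7). One must then bound the posterior density. Lemma 3.2 needs none of these steps.

**Volumes.** Martinetz and Martinetz (2022, Theorem 1) bound the expected volume of bad interpolators. Madhow and Wang (2026) compare bad and teacher-like volumes to prove a different theorem, for continuous weights. Carried over to our setting, their ideas give another short route to the final bound in (3). If $B$ is the set of predictors of risk at least $\varepsilon$, then
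$$\mathbb E_{\mathcal S}\frac{\mathcal P(B\cap V)}{\mathcal P(V)}\le\frac{\mathbb E_{\mathcal S}\,\mathcal P(B\cap V)}{\tilde p}\le\frac{(1-\varepsilon)^N}{\tilde p}.$$
This calculation is about as short as ours. However, it needs the law of the output and a lower bound on its data-dependent normalizer, and the proof of (2) needs neither. For this reason (2) holds for any data-independent sequence of guesses that reaches a TE predictor, including dependent and deterministic sequences. It also yields Corollary 3.3(2), which is not a statement about the posterior alone.

### 4.3 Extension to Convolutional Networks

Suppose layer $l$ has $c_l$ channels and kernels with $k_l$ entries, and the network ends in a linear readout with $d_s$ weights and one bias. Let the teacher have the same kernel and spatial sizes, $c_l^\star\le c_l$ channels with $c_0^\star=c_0$, and $d_s^\star$ readout weights. Treating channels as neurons (Appendix B.2) recovers the convolutional bounds of Buzaglo et al. Without channel scales,
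$$\tilde C\le\Big(d_s+1+\sum_{l=1}^L(k_lc_l^\star c_{l-1}+c_l^\star)\Big)\log Q,$$
and with them,
$$\tilde C\le\Big(d_s^\star+1+\sum_{l=1}^L(k_lc_l^\star c_{l-1}^\star+2c_l)\Big)\log Q.$$

## 5. Sample Complexity with Other Checks

The argument extends to the case where the guess we wait for may be rejected. In this section, G&C returns the first guess $h$ that passes a given test of the pair $(h,\mathcal S)$. The proofs are in Appendix A.4.

**Proposition 5.1.** *Let $G$ and $B$ be fixed sets of predictors, with $\mathcal P(G)=p>0$. Suppose that, over the draw of $\mathcal S$, each $h\in G$ fails the test with probability at most $\lambda$, and each $h\in B$ passes with probability at most $q$. Then G&C halts with an output outside $B$ with probability at least $1-\lambda-q/p$.*

**Corollary 5.2 (Noisy labels).** *Let the data be i.i.d. labeled pairs, and measure errors against their labels. Suppose the teacher has risk $\varepsilon^\star$, and a guess agrees with it almost everywhere with probability $\tilde p>0$. Let $\varepsilon,\delta\in(0,1)$, and use the test $\mathcal L_{\mathcal S}(h)\le\varepsilon^\star+\varepsilon$. If*
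$$N\ge\frac{-\log\tilde p+\log(2/\delta)}{2\varepsilon^2},$$
*then with probability at least $1-\delta$, G&C halts with risk at most $\varepsilon^\star+2\varepsilon$.*

**Implications for continuous nets.** Suppose every member of $G$ fits $\mathcal S$ whenever $\mathcal S$ meets a margin condition that has probability at least $1-\lambda$. Proposition 5.1 with $q=e^{-\varepsilon N}$ then gives risk below $\varepsilon$ with confidence $1-\delta-\lambda$, once $\varepsilon N\ge\log(1/p)+\log(1/\delta)$. This can replace the nonuniform-learnability step in the two-layer result of Buzaglo et al. We do not reprove their geometric estimate of $p$.

## 6. Related Work

**Random interpolating networks.** The theorem, the embeddings, and the view of G&C as a choice from a list drawn before the data are all due to Buzaglo et al. (2024). Our change is to end that list at the first TE guess and average over its length. Dziugaite and Roy (2025) gave the closest earlier simplification, a single-sample PAC-Bayes proof, and also treated Gibbs posteriors. The continuous-weight bound of Madhow and Wang (2026) already has the term $\log(1/\delta)$, so we claim no priority for that constant. Our comparison with these two works rests on their authors' summaries and stated results, not on a line-by-line reading of their proofs.

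Harel et al. (2024) studied random interpolators under label noise. Rizvi-Martel et al. (2026) and Henry et al. (2026) carried the narrow-teacher argument to transformers. The G&C bound of Henry et al. retains $3\log(2/\delta)$ and $\delta<1/5$, and Lemma 3.2 applies there too.

**Bounds for a single random predictor.** The union bound over consistent hypotheses is the Occam argument of Blumer et al. (1987). Single-draw PAC-Bayes bounds go back to Blanchard and Fleuret (2007) and Catoni (2007). Valle-Pérez and Louis (2020) gave such a bound for a prior conditioned on zero training error.

## 7. Discussion

**Summary.** The narrow-teacher theorem follows from two facts. Fixing $m$ suitable parameters makes a student equal to the teacher, so on average fewer than $Q^m$ guesses precede a copy of the teacher. Each of those guesses causes a failure with probability at most $e^{-\varepsilon N}$.

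**Scope.** We do not improve the parameter counts of the original theorem. Remark 3.4 concerns general priors, and does not show that these counts are optimal for networks.

## References

- Alquier, P. User-friendly introduction to PAC-Bayes bounds. arXiv:2110.11216, 2021.
- Blanchard, G. and Fleuret, F. Occam's hammer. *COLT*, 2007.
- Blumer, A., Ehrenfeucht, A., Haussler, D., and Warmuth, M. Occam's razor. *Information Processing Letters* 24, 1987.
- Buzaglo, G., Harel, I., Nacson, M. S., Brutzkus, A., Srebro, N., and Soudry, D. How uniform random weights induce non-uniform bias: Typical interpolating neural networks generalize with narrow teachers. *ICML*, 2024. arXiv:2402.06323.
- Catoni, O. PAC-Bayesian supervised classification: The thermodynamics of statistical learning. arXiv:0712.0248, 2007.
- Chiang, P. et al. Loss landscapes are all you need: Neural network generalization can be explained without the implicit bias of gradient descent. *ICLR*, 2023.
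- Dziugaite, G. K. and Roy, D. M. The size of teachers as a measure of data complexity: PAC-Bayes excess risk bounds and scaling laws. *AISTATS*, PMLR 258:3979–3987, 2025.
- Harel, I., Hoza, W. M., Vardi, G., Evron, I., Srebro, N., and Soudry, D. Provable tempered overfitting of minimal nets and typical nets. *NeurIPS*, 2024.
- Henry, M., Rizvi-Martel, M., and Hahn, M. Quantitative generalization bounds for multi-layer transformers: A few long strings can beat many short ones. arXiv:2610.35715, 2026.
- Hoeffding, W. Probability inequalities for sums of bounded random variables. *JASA* 58, 1963.
- Madhow, S. and Wang, Y.-X. "Deep lifts": Neural networks can generalize even with the dumbest optimizer. arXiv:2610.23009, 2026.
- Martinetz, J. and Martinetz, T. Do highly over-parameterized neural networks generalize since bad solutions are rare? arXiv:2211.03570, 2022.
- Rizvi-Martel, M., Bhattamishra, S., Rabusseau, G., and Hahn, M. From expressivity to sample complexity: Narrow teachers for transformers via C-RASP. arXiv:2607.11760, 2026.
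- Valle-Pérez, G. and Louis, A. A. Generalization bounds for deep learning. arXiv:2012.04115, 2020.

## Appendix A. Proofs of the Generalization Bounds

### A.1 Proof of Lemma 3.2

Since $\mathbb P(K\ge k)=(1-\tilde p)^k$, we have $\mathbb EK=\sum_{k\ge1}(1-\tilde p)^k=1/\tilde p-1$. In particular, $K$ is almost surely finite.

Fix the guesses. This fixes $K$ and leaves the law of $\mathcal S$ unchanged. The guess $h_{K+1}$ has risk zero, so almost surely it fits $\mathcal S$ and $T\le K+1$. An output of risk at least $\varepsilon$ must therefore be one of $h_1,\dots,h_K$, and it must fit $\mathcal S$. A fixed $h$ fits $\mathcal S$ with probability $(1-\mathcal L_{\mathcal D}(h))^N$. Hence
$$\mathbb P_{\mathcal S}\big(\mathcal L_{\mathcal D}(h_T)\ge\varepsilon\big)\le\sum_{t\le K:\ \mathcal L_{\mathcal D}(h_t)\ge\varepsilon}\big(1-\mathcal L_{\mathcal D}(h_t)\big)^N\le K(1-\varepsilon)^N.$$
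This is (2). Averaging over the guesses and using $1-\varepsilon\le e^{-\varepsilon}$ gives (3). ∎

### A.2 Proof of Corollary 3.3

For part 1, (3) shows that the posterior mass in question has mean at most $\delta^2$. By Markov's inequality, it is at least $\delta$ with probability at most $\delta$.

For part 2, put $x=\log(1/\eta)/\tilde p$. Then
$$\mathbb P(K>x)=(1-\tilde p)^{\lfloor x\rfloor+1}\le e^{-\tilde px}=\eta.$$
When $K\le x$, the right side of (2) is at most $xe^{-\varepsilon N}\le\delta$. ∎

### A.3 Proof of Remark 3.4

Let $\mathcal D$ be uniform on $n$ points, put $k=\lceil\varepsilon n\rceil$, and take $n$ so large that $k+N\le n$. With probability $\tilde p$, let the prior return $h^\star$. Otherwise let it flip $h^\star$ on a uniformly random set of $k$ points, which gives risk $k/n\ge\varepsilon$.

Any training set has at most $N$ distinct points. The flipped set therefore avoids it with probability at least
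$$r_n=\prod_{i=0}^{N-1}\frac{n-k-i}{n-i}.$$
So the posterior mass of the flipped predictors is at least
$$\frac{(1-\tilde p)r_n}{\tilde p+(1-\tilde p)r_n}.$$
As $n\to\infty$, $r_n\to(1-\varepsilon)^N$, and this ratio tends to $b/(1+b)$. ∎

### A.4 Proofs for Section 5

*Proof of Proposition 5.1.* Let $\tau$ be the index of the first guess in $G$, so that $\mathbb E\tau=1/p$. Fix the guesses. The probability that $h_\tau$ fails is at most $\lambda$. The probability that some $h_t\in B$ with $t\le\tau$ passes is at most $\tau q$. If neither event occurs, G&C halts by time $\tau$ with an output outside $B$. Averaging $\lambda+\tau q$ over the guesses completes the proof. ∎

*Proof of Corollary 5.2.* Hoeffding's inequality (1963) states that the average of $N$ i.i.d. $[0,1]$-valued variables exceeds its mean by at least $\varepsilon$ with probability at most $e^{-2N\varepsilon^2}$. The same bound holds for falling below the mean by at least $\varepsilon$.

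Let $G$ be the predictors that agree with the teacher almost everywhere, and let $B$ be those of risk above $\varepsilon^\star+2\varepsilon$. Proposition 5.1 applies with $\lambda=q=e^{-2N\varepsilon^2}$. The failure probability is at most $(2/\tilde p)e^{-2N\varepsilon^2}\le\delta$. ∎

## Appendix B. Proofs for Quantized Networks

### B.1 Proof of Theorem 4.2

Call the first $d_l^\star$ neurons of layer $l$ *kept*, and the others *spare*. The inputs and the output are kept. Pad the teacher's parameters with zeros to obtain a student parameter vector $\bar{\boldsymbol\theta}$, whose entries lie in $\mathcal Q$. Define a set $I$ of parameter coordinates as follows.

- **FC:** $I$ consists of the bias and all incoming weights of every kept neuron in layers $1,\dots,L$. Thus $|I|=\sum_l(d_l^\star d_{l-1}+d_l^\star)$.
- **SFC:** $I$ consists of the weights between kept neurons, and all biases and scales. Thus $|I|=\sum_l(d_l^\star d_{l-1}^\star+2d_l)$.

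Suppose $\boldsymbol\theta$ agrees with $\bar{\boldsymbol\theta}$ on $I$. For every input, every kept neuron $i$ in layer $l$ and every spare neuron $j$ in layer $l-1$,
$$W^{(l)}_{ij}\,f^{(l-1)}_j=0. \tag{4}$$
In the FC case the first factor is zero. In the SFC case neuron $j$ has zero scale and zero bias, so the second factor is $\sigma(0)=0$.

Once the terms (4) are dropped, the kept neurons obey the teacher's recursion, with the teacher's parameters and the same input. Hence $h_{\boldsymbol\theta}=h^\star$.

A uniform $\boldsymbol\theta$ agrees with $\bar{\boldsymbol\theta}$ on $I$ with probability $|\mathcal Q|^{-|I|}\ge Q^{-|I|}$. Thus $\tilde C\le|I|\log Q$, which proves parts 1 and 2. Finally, if $\varepsilon N\ge\tilde C+\log(1/\delta)$, then (3) bounds the failure probability by $\delta$. ∎

### B.2 Convolutional Networks

Here channel $i$ of layer $l$ computes $\sigma\big(\gamma_i^{(l)}\sum_j\mathbf K^{(l)}_{ij}*f_j^{(l-1)}+b_i^{(l)}\big)$, with $\gamma_i^{(l)}$ replaced by $1$ in the unscaled model. Keep the first $c_l^\star$ channels of layer $l$, and pad the teacher with zeros as before.

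- **Without scales:** $I$ consists of the biases and all incoming kernels of the kept channels, together with the whole readout.
- **With scales:** $I$ consists of the kernels between kept channels, all channel biases and scales, the readout weights on kept channels, and the readout bias.

Suppose $\boldsymbol\theta$ agrees with the padded teacher on $I$. Every contribution of a spare channel to a kept channel or to the readout vanishes, because either its coefficients are zero or the channel is identically $\sigma(0)=0$. So $h_{\boldsymbol\theta}=h^\star$, and again $\tilde C\le|I|\log Q$. The two values of $|I|$ are the counts in Section 4.3. ∎
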